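# Wavelet bases and wavelet regression for every irregular design

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct wavelets for an arbitrary set of $n$ design points in $[0,1]$, allowing gaps, clusters and ties. The wavelets are smooth and compactly supported, they are orthonormal on the design up to a factor $1+o(1)$, and their transform takes nearly linear time. Their coefficients characterize, up to logarithmic factors, all Besov spaces $B^s_{p,q}$ with $s-1/p$ in a prescribed range between two consecutive integers. Consequently, soft thresholding is nearly as smooth as the truth and nearly minimax for the observed design. We also show that each qualification is needed. In general no basis works across an integer value of $s-1/p$, a power of $\log n$ cannot be avoided, and exact orthonormality is incompatible with the other properties.

## 1 Introduction

We study the estimation of a function $f^0$ from data $y_i=f^0(x_i)+\varepsilon_i$ $(i=1,\dots,n)$, where the $x_i\in[0,1]$ are arbitrary and the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$. On a regular grid, wavelets solve this problem because one basis has three properties. It is orthonormal on the design, it consists of smooth localized functions, and the sizes of its coefficients characterize Besov spaces (Daubechies, 1988; Meyer, 1992). These properties give the de-noising theorem: soft thresholding is as smooth as $f^0$ and nearly minimax for many classes and losses at once (Donoho, 1995; Donoho et al., 1995).

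For irregular data, one approach keeps the classical basis and interpolates, transforms or penalizes (Cai and Brown, 1998; Kovac and Silverman, 2000; Antoniadis and Fan, 2001). Our starting point is the `waveMesh` estimator of Haris, Simon and Shojaie (2018), which maps a regular mesh to the data by an interpolation matrix $R$. The constant in their risk bound involves the inverse of the smallest eigenvalue of $R^\top R$. This eigenvalue is zero once two adjacent mesh intervals contain no data.

A second approach adapts the basis to the design. Piecewise polynomial bases (Alpert, 1993) can be made orthonormal for any measure (Kohler, 2003; Rahm et al., 2018), and Kohler used them to obtain near-optimal worst-case prediction rates. They are, however, discontinuous. Lifting produces smoother functions (Sweldens, 1998; Delouille et al., 2004), but can be unstable on irregular grids (Vanraes et al., 2002). Warped wavelets need a Muckenhoupt condition (Kerkyacharian and Picard, 2004). Smoothed Alpert systems give $L^p$ frames for Lebesgue measure (Sawyer, 2023) and for doubling measures (arXiv:2612.15308). Local minimax theory is available for regularly varying or doubling designs (Gaïffas, 2005; Schmidt-Hieber and Zamolodtchikov, 2022). To our knowledge, it has not been determined whether a basis with all three properties exists on a general design.

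In this paper we answer that question. Every design carries such a basis, up to logarithmic factors, provided the index $s-1/p$ stays between two consecutive integers. Across an integer, the best basis can lose a power of $n$. This obstruction does not occur on a regular grid.

Section 2 describes the basis and the estimator. Section 3 states the results, and Section 4 concludes. Complete proofs are in the supplementary material.

## 2 Methodology

### 2.1 Short background and notation

We call the $n_0$ distinct values among the $x_i$ *sites*. Let $\Delta$ be the smallest distance between sites, with $\Delta=1$ if $n_0=1$, and put
$$L=\log(8n/\Delta).$$
For independent $x_i$ with a bounded density, $L=O(\log n)$ with probability $1-O(1/n)$.

Let $\mu=\sum_i\delta_{x_i}$. The space $L^2(\mu)$ has dimension $n_0$, inner product $\langle f,g\rangle=\sum_if(x_i)g(x_i)$ and norm $\|\cdot\|_\mu$. We write $\|g\|_I=\|g1_I\|_\mu$.

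Fix an integer $r\ge1$ and a margin $\eta\in(0,1)$. For sufficiently large constants $C_0,C_1$ depending only on $r$, set
$$D=\lceil C_0L^3\rceil,\qquad A=8D\lceil L\rceil,\qquad \Lambda=C_1A^{r+2},\qquad M=\lceil(2\Lambda)^{1/\eta}\rceil .$$
Each is bounded by a constant times a power of $L$. Resolution level $j$ has scale $h_j=M^{-j}$. The last level $J$ is the first with $3h_J/2\le\Delta$, so $J+1\le2L$.

Our construction smooths an Alpert basis while preserving its local moments. This idea comes from moment-interpolating refinement (Donoho et al., 2000) and lifting. Treating the smoothing as a small perturbation follows Sawyer (2023), and cutting where a measure is thin is familiar from non-doubling harmonic analysis (David and Mattila, 2000). The main additions are the two-sided barriers and the pairing of cells defined next.

### 2.2 A basis adapted to the design

**Step 1: cut where the data are thin.** At level $j$, divide $\mathbb R$ into *bins* $[ih_j/A,(i+1)h_j/A)$. For each $k\in\mathbb Z$, start at the bin containing $kh_j$. If a bin at most $D$ places away has less than half the mass of the current bin, move there and repeat.

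Masses are integers, so there are at most $1+\log_2n$ moves. We call the final bin the *barrier* $Z_{jk}$. Together with the $D$ bins on each side it forms a *collar*. The collar lies within distance less than $h_j/4$ of $kh_j$, and
$$\text{every bin of the collar has mass at least }\mu(Z_{jk})/2. \tag{1}$$

Since $M\ge2A$, every barrier of level $j<J$ contains a barrier of level $j+1$. Working upward from level $J$, choose *cuts* $z_{jk}\in Z_{jk}$ so that each cut of level $j$ is also a cut of level $j+1$. The *cells* $I_{jk}=[z_{jk},z_{j,k+1})$ form nested partitions, with lengths between $h_j/2$ and $3h_j/2$.

The at most $3M$ children of a cell form a *family*. At level 0, each cell is a family by itself.

**Step 2: fit polynomials.** For a cell $I$, let $F_Ig$ be the polynomial $u$ of degree less than $r$ that minimizes $\|g-u\|_I$. If there are several minimizers, take the one with least $\int_Iu^2dx$. Summing over the cells of level $j$ gives nested orthogonal projections $P_jg=\sum_I1_IF_Ig$ on $L^2(\mu)$. We have $P_J=\mathrm{Id}$, and we set $P_{-1}=0$.

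Call $I$ *rich* if it contains more than $r$ sites. For a rich cell, define:

- $\ell_I(g)$, the coefficient of $x^{r-1}$ in $F_Ig$;
- $\pi_I=x^r-F_I(x^r)$;
- $\omega_I$, the minimum of $\|u\|_I$ over monic polynomials $u$ of degree $r-1$.

**Step 3: pair cells that carry equal information.** Smoothness $s>r$ requires a term of degree $r$, but fitting that term within one cell can be unstable. We obtain it from a second cell.

Split the rich cells $I_{jk}$ of each family into *groups* according to $\lfloor\log_2\omega_I\rfloor$ and $k\bmod D$. The *partner* $I'$ of $I$ is the next cell to its right in the same group. Set
$$u_I=F_Ig+\kappa_I(g)\pi_I,\qquad \kappa_I(g)=\frac{\ell_{I'}(g)-\ell_I(g)}{\ell_{I'}(x^r)-\ell_I(x^r)}. \tag{2}$$
If $I$ has no partner or is not rich, set $\kappa_I=0$ and $u_I=F_Ig$.

**Step 4: glue.** Consider a cut $z$ with barrier $Z$, lying between cells $I$ and $I^+$. Let $e=u_{I^+}-u_I$. We use rescaled copies of fixed $C^\infty$ functions with values in $[0,1]$:

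- a step $\chi$, equal to 0 to the left of $Z$ and to 1 to its right;
- bumps $\zeta^-$ and $\zeta^+$, supported in the $D$ bins to the left and right of $Z$ respectively, and equal to 1 on the middle half of that stretch.

The *patch* at $z$ is
$$(\chi-1_{[z,\infty)})\,e-\zeta^-q^--\zeta^+q^+. \tag{3}$$
If $\mu(Z)=0$, take $q^\pm=0$. Otherwise, $q^\pm$ are the polynomials of degree less than $r$ that make the patch $\mu$-orthogonal, on each side of $z$, to all such polynomials. Lemma 2 shows that they exist and are unique.

Let $T_jg$ be $\sum_I1_Iu_I$ plus all patches of level $j$. This is a $C^\infty$ function that depends linearly on $P_jg$.

**Step 5: choose coordinates.** The range of $P_j-P_{j-1}$ is an orthogonal sum of *blocks*, one for each family, each of dimension at most $3rM$. In each block, choose a $\mu$-orthonormal basis $(a_\gamma)$ that diagonalizes the positive definite quadratic form
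$$V(a)^2=h_j^{-1}\sum_I\int_I(F_Ia)^2dx .$$
The wavelets, their amplitudes and their scales are
$$\psi_\gamma=T_ja_\gamma,\qquad v_\gamma=V(a_\gamma),\qquad h_\gamma=h_j .$$
There are $n_0$ wavelets in total.

### 2.3 Algorithm for the transform and the estimator

Given $f\in L^2(\mu)$, put $R_{-1}=f$. For $j=0,\dots,J$, compute
$$d_\gamma(f)=\langle R_{j-1},a_\gamma\rangle\quad(\gamma\text{ of level }j),\qquad R_j=R_{j-1}-T_jR_{j-1}. \tag{4}$$
We will see that $f=\sum_\gamma d_\gamma(f)\psi_\gamma$ on the design.

For regression, let $\bar y$ hold the average response at each site, and let $\tilde d=d(\bar y)$. Our estimator is
$$\hat f=\sum_\gamma\hat d_\gamma\psi_\gamma,\qquad \hat d_\gamma=\operatorname{sgn}(\tilde d_\gamma)(|\tilde d_\gamma|-\lambda)_+ . \tag{5}$$

## 3 Theoretical results

We first recall Besov spaces. Expand a function on $\mathbb R$ in a sufficiently regular Daubechies basis as $f=\sum_{l\ge0}f_l$, where $f_l=\sum_kb_{lk}\psi^\circ(2^lx-k)$ and the father terms are included in $f_0$. For $1\le p,q\le\infty$, the space $B=B^s_{p,q}$ has norm
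$$\|f\|_B=\big\|\big(2^{l\alpha}\|b_l\|_p\big)_{l\ge0}\big\|_q,\qquad \alpha=s-1/p .$$
We always assume $\alpha>0$, so that point values are defined. The *trace norm* of an element of $L^2(\mu)$ is the infimum of $\|f\|_B$ over its extensions to $\mathbb R$. We compare it with
$$\|d\|_{\alpha,p}=\big\|(h_\gamma^{-\alpha}v_\gamma d_\gamma)_\gamma\big\|_p .$$

Call $B$ *admissible* if $r-1\le\alpha\le r-\eta$. Every $B$ is admissible for some $(r,\eta)$. We write $\Gamma$ for a quantity $CL^c$, where $c$ depends only on $(r,\eta)$ and $C$ depends only on $(r,\eta)$ and $B$.

**Theorem 1.** *For every design, the functions $\psi_\gamma\in C^\infty(\mathbb R)$ form a basis of $L^2(\mu)$, with coefficients given by (4), and the following hold.*

*(a) Each $\psi_\gamma$ is supported in an interval of length at most $\Gamma h_\gamma$, and $|\psi_\gamma^{(k)}|\le\Gamma v_\gamma h_\gamma^{-k}$ for $k\le r+1$. The wavelets split into at most $\Gamma$ classes, with disjoint supports within each class. Those of level $j\ge1$ are $\mu$-orthogonal to polynomials of degree less than $r$.*

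*(b) For all $d$,*
$$(1-1/L)\|d\|_2\le\Big\|\sum_\gamma d_\gamma\psi_\gamma\Big\|_\mu\le(1+1/L)\|d\|_2 .$$

*(c) For every admissible $B$, all $d$ and all $f\in B$,*
$$\Big\|\sum_\gamma d_\gamma\psi_\gamma\Big\|_B\le\Gamma\|d\|_{\alpha,p},\qquad \|d(f)\|_{\alpha,p}\le\Gamma\|f\|_B .$$

*(d) The basis, the transform and its inverse can be computed in $\Gamma n$ operations. Here the diagonalization of an $m\times m$ matrix counts as $O(m^3)$ operations.*

By part (c), the trace norm is equivalent to a weighted $\ell_p$ norm of the coefficients. Together with part (b), this reduces regression on any design to a sequence model with nearly white noise. The geometry of the design enters that model only through the numbers $(h_\gamma,v_\gamma)$.

We next give the resulting de-noising theorem. Consider the losses
$$\mathcal L(g)=\|g^{(k)}\|_{L^\tau(\nu)},$$
where $0\le k<\alpha$ is an integer, $1\le\tau\le\infty$, and $\nu$ is any finite Borel measure on $[0,1]$. These include in-sample, integrated, uniform and pointwise losses, for the function and for its derivatives.

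Let $\mathcal R(B,\rho,\mathcal L)$ be the infimum of those $u$ for which some estimator $\check f$ satisfies
$$\sup_{\|f\|_B\le\rho}\mathbb P_f\{\mathcal L(\check f-f)>u\}\le1/5$$
on the given design. By Markov's inequality, $\mathcal R$ is at most five times the minimax expected loss.

**Theorem 2.** *Let $\lambda=2\sigma\sqrt{t^2+2\log n}$ with $t>0$. For every design, with probability at least $1-2e^{-t^2/2}$, the estimator (5) satisfies*
$$\|\hat f\|_B\le\Gamma\|f^0\|_B\qquad\text{and}\qquad \mathcal L(\hat f-f^0)\le\Gamma(1+t)\,\mathcal R(B,\rho,\mathcal L),$$
*simultaneously for all admissible $B$ containing $f^0$, all $\rho\ge\|f^0\|_B$, and all losses $\mathcal L$ as above.*

For fixed $\rho$ and $\sigma$, least squares over the Besov ball has mean squared error $O(n^{-2s/(2s+1)})$ on every design (van de Geer, 2000). For fixed $t$, Theorem 2 therefore gives
$$n^{-1}\|\hat f-f^0\|_\mu^2\le\Gamma n^{-2s/(2s+1)}.$$
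This is the rate in Theorem 1 of Haris et al. (2018), with a larger power of the logarithm, but with no eigenvalue condition and no interpolation error.

We now turn to what cannot be improved. Let $B$ and $B'$ be Besov spaces with indices $\alpha>\alpha'>0$. Let $U_n$ be the infimum of those $U$ with the following property. Every design with at most $n$ observations and $\Delta\ge1/n$ has a basis of $L^2(\mu)$ in which all sign changes of the coefficients have operator norm at most $U$, both for $\|\cdot\|_\mu$ and for the two trace norms. No localization or smoothness is asked of this basis.

**Theorem 3.** *The following hold for large $n$, with positive constants depending only on $B$ and $B'$.*

*(a) If an integer lies strictly between $\alpha'$ and $\alpha$, then $U_n\ge n^{c}$. Otherwise $U_n=n^{o(1)}$, and $U_n\le(\log n)^C$ when $\lfloor\alpha\rfloor=\lfloor\alpha'\rfloor$.*

*(b) If $B$ and $B'$ have the same index $p$, then $U_n\ge c(\log n/\log\log n)^{(\alpha-\alpha')/2}$.*

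Thus the restriction on $\alpha$ and some power of the logarithm are both necessary in Theorem 1. The restriction is also necessary in Theorem 2, whatever estimator is used; see the remark in Section C. Our last result shows that the error $1/L$ in Theorem 1(b) cannot be set to zero.

**Theorem 4.** *Let $B=B^{r+1/2}_{1,1}$. There are designs with arbitrarily large $n$ and $L=O(\log n)$ that have the following property. If an exactly orthonormal basis of $L^2(\mu)$ satisfies the support and derivative bounds of Theorem 1(a) and both bounds of Theorem 1(c), for some positive numbers $h_\gamma,v_\gamma$ and some $\Gamma\ge1$, then $\Gamma\ge cn^{1/12}$.*

## 4 Conclusion

We have shown that the three properties behind wavelet regression can be recovered on every univariate design, up to logarithmic factors, between any two consecutive integer values of $s-1/p$. They cannot be recovered across an integer.

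The exponent in $\Gamma$ produced by our proof is large, and we make no claim about performance at practical sample sizes. We have not determined the best exponent, or whether $L$ can be replaced by $\log n$. Extensions to several covariates also remain open.

# Supplementary material

## A Proofs for the basis

### A.1 Initial results

We use two standard facts about Besov spaces (Meyer, 1992; Bergh and Löfström, 1976). Fix an integer $m_0>\max(s,r)$. Call $g\in C^{m_0}$ a *layer of scale $\delta\le1$ and size $b$* if the sequence
$$\max_{i\le m_0}\ \delta^i\sup_{[k\delta,(k+1)\delta]}|g^{(i)}|,\qquad k\in\mathbb Z,$$
has $\ell_p$ norm at most $b$.

**(F1)** If $f\in B$, then $f=\sum_lf_l$ uniformly, and $f_l$ is a layer of scale $2^{-l}$ and size $C2^{-l\alpha}\|f\|_B$.

**(F2)** $\|g\|_B\le C\|g\|_{L^p}^{1-s/m_0}\|g\|_{W^{m_0,p}}^{s/m_0}$. In particular, disjoint copies of a fixed smooth bump, with width $\delta\le1$ and heights $c_k$, have a sum of norm at most $C\delta^{-\alpha}\|c\|_p$.

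For a cell $I$ of level $j$, let $I^*$ be the union of $I$ and its two neighbours. Define
$$|g|_{I,m}=\max_{k\le m}h_j^k\sup_{I^*}|g^{(k)}|,\qquad \|g\|_{j,m}=\big\|(|g|_{I,m})_{I\text{ of level }j}\big\|_p .$$
In Lemmas 1–3 we write $h=h_j$, and constants depend only on $r$ and on the order of any derivative taken. We use without comment the equivalence of norms on polynomials of degree at most $r$, over overlapping intervals of comparable length.

**Lemma 1 (Local fits).** *For every cell, $\sup_I|F_Ig|\le C|g|_{I,r-1}$. For rich cells, $\sup_I|\pi_I|\le Ch^r$. A family has at most $CDL$ groups. If $I$ has a partner $I'$, then*
$$h^r|\kappa_I(g)|\le C(|g|_{I,r-1}+|g|_{I',r-1}),\qquad \|\kappa_I(g)\pi_I\|_I\le CD^{-1}(\|g\|_I+\|g\|_{I'}), \tag{6}$$
*and for $g\in C^r$, $\kappa_I(g)$ is a weighted average of $g^{(r)}/r!$ over the convex hull of $I\cup I'$.*

*Proof.* Suppose $I$ has at least $r$ sites. By Cramer's rule and the Cauchy–Binet formula, $F_Ig$ is a convex combination of the Lagrange interpolants of $g$ at $r$ observations with distinct sites. The weights are proportional to squared Vandermonde determinants and do not depend on $g$. This is Jacobi's identity; see Ben-Tal and Teboulle (1990).

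Newton's formula bounds each interpolant on $I$ by $C|g|_{I,r-1}$. If there are fewer than $r$ sites, the interpolant of least degree obeys the same bound, and $F_Ig$ has no larger $L^2(I,dx)$ norm. This proves the first claim. Applying it to $(x-x_0)^r$ with $x_0\in I$ proves the second.

Let $I$ be rich. A monic polynomial of degree $r-1$ has divided difference 1 at any $r$ sites, so $\omega_I\ge\Delta^{r-1}/r$. Also $\omega_I\le C\sqrt n$. Hence $\lfloor\log_2\omega_I\rfloor$ takes at most $CL$ values, which bounds the number of groups.

The leading coefficient of a Lagrange interpolant is a divided difference. By the Hermite–Genocchi formula and Jacobi's identity,
$$\ell_I(g)=\mathbb E\,g^{(r-1)}(X_I)/(r-1)!$$
for a random point $X_I\in I$ whose law does not depend on $g$. Therefore
$$\kappa_I(g)=\frac{\mathbb E[g^{(r-1)}(X_{I'})-g^{(r-1)}(X_I)]}{r!\;\mathbb E[X_{I'}-X_I]} .$$
The indices of $I$ and $I'$ differ by at least $D$, so $X_{I'}-X_I\ge Dh/2$. This gives the averaging property and the first bound in (6).

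For the second bound, note that $|\ell_I(g)|\le\|g\|_I/\omega_I$ and $\omega_I\le2\omega_{I'}$. Moreover $\|\pi_I\|_I\le\frac32h\,\omega_I$, because $\pi_I$ has the least norm among monic polynomials of degree $r$. The denominator in (2) is at least $Dh/2$, and the bound follows. ∎

**Lemma 2 (Gluing).** *The patches are well defined, $P_jT_j=P_j$, and*
$$\|T_jg-P_jg\|_\mu\le CD^{-1/2}\|g\|_\mu . \tag{7}$$
*Let $G$ be obtained by applying Step 4 to any polynomials $(u_I)$ of degree at most $r$. Then for every $g\in C^k$ and every cell $I$,*
$$h^k\sup_I|(g-G)^{(k)}|\le CA^k\max_{K\subset I^*}|g-u_K|_{K,k}, \tag{8}$$
*where $K$ ranges over the three cells of $I^*$.*

*Proof.* Write $|u|_\infty$ for the supremum over the collar, and let $u$ have degree at most $r$. By norm equivalence and Markov's polynomial inequality, $|u|\ge c|u|_\infty$ on a subinterval of $\{\zeta^\pm=1\}$ of length $cDh/A$. For large $C_0$ this subinterval contains at least $c'D$ whole bins. Then (1) gives
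$$\int\zeta^\pm u^2d\mu\ge cD\mu(Z)|u|_\infty^2 . \tag{9}$$
So the linear systems defining $q^\pm$ are positive definite when $\mu(Z)>0$. Testing them against $q^\pm$ gives
$$cD\mu(Z)|q^\pm|_\infty^2\le\int\zeta^\pm(q^\pm)^2d\mu\le\mu(Z)|e|_\infty|q^\pm|_\infty .$$
Thus $|q^\pm|_\infty\le C|e|_\infty$. Using (9) again, the squared $\mu$-norm of the patch is at most
$$C\mu(Z)|e|_\infty^2\le CD^{-1}(\|u_I\|_I^2+\|u_{I^+}\|_{I^+}^2).$$
Patches have disjoint supports, and each cell is the partner of at most one other. Summing the last bound and the second bound in (6) gives (7).

The projection $P_j$ annihilates every patch and every $1_I\pi_I$. Hence $P_jT_j=P_j$.

On either side of its cut, the $k$th derivative of a patch is at most $C(A/h)^k|e|_\infty$. Writing $e=(g-u_I)-(g-u_{I^+})$ gives (8). ∎

### A.2 Approximation at one level

The function $T_jg$ need not approximate $g$ where data are scarce. For the analysis we use a variant $\widetilde T_j$ that does.

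In each cell $I$ that is not rich, fix $r+1$ distinct nodes in $\bar I$ that include all its sites and have diameter at least $|I|/2$. Replace $u_I$ by the interpolant of $g$ at these nodes, and then apply Step 4. Newton's formula and the diameter condition give $\sup_I|u_I|\le C|g|_{I,r-1}$ for these cells.

Both barriers of such a cell are empty, since otherwise (1) would place $D>r$ sites in the cell. The patches at its two ends therefore vanish on the design. Both versions of $u_I$ have degree at most $r$ and equal $g$ at the sites of $I$, so
$$\widetilde T_jg=T_jg\quad\text{on the design}. \tag{10}$$

**Lemma 3 (Stability and approximation).** *If $C_1$ is large enough, then for all $1\le p\le\infty$,*
$$\|\widetilde T_jg\|_{j,r+1}\le\Lambda\|g\|_{j,r-1}, \tag{11}$$
$$\|g-\widetilde T_jg\|_{j,r+1}\le\Lambda M^{-r}\|g\|_{j-1,r+1}\qquad(j\ge1). \tag{12}$$

*Proof.* Inequality (11) follows from Lemma 1, the bound above for cells that are not rich, and (8) with the zero function in place of $g$.

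For (12), fix a cell $Q$ of level $j-1$ and put $b=|g|_{Q,r+1}$. For a child $I$, let $w$ be the Taylor polynomial of $g$ of degree $r$ at a point of $I$, and let $c_I$ be its coefficient of $x^r$. Then
$$|g-w|_{I,r+1}\le CM^{-r-1}b .$$
If $I$ is not rich, interpolation reproduces $w$, so the same bound holds for $g-u_I$. If $I$ is rich, then $w=F_Iw+c_I\pi_I$, and hence
$$g-u_I=(g-w)-F_I(g-w)+(c_I-\kappa_I)\pi_I .$$
By Lemma 1,
$$|g-u_I|_{I,r+1}\le CM^{-r-1}b+Ch^r|c_I-\kappa_I| .$$

Now consider one group. Its last cell has $\kappa_I=0$, and there $h^r|c_I|\le M^{-r}b$. For its other cells, the averaging property gives
$$h^r|c_I-\kappa_I|\le M^{-r}b\,\frac{|\operatorname{conv}(I\cup I')|}{h_{j-1}} .$$
These convex hulls cover $Q$ at most twice. The sum of $h^r|c_I-\kappa_I|$ over the group is therefore at most $4M^{-r}b$.

There are at most $3M$ children and $CDL$ groups, so
$$\sum_{I\subset Q}|g-u_I|_{I,r+1}\le CDL\,M^{-r}|g|_{Q,r+1}.$$
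The $\ell_p$ norm over the children is at most this sum. Take $\ell_p$ norms over $Q$, apply (8), and use $DL\le A$. ∎

### A.3 Combining the levels

Let $E_j=\mathrm{Id}-\widetilde T_j$ and $S_j=E_j\cdots E_0$. By (10) and induction, $S_jg$ agrees on the design with the residual $R_j$ produced by (4) from the input $g$.

**Lemma 4 (Residuals of a layer).** *Let $g$ be a layer of scale $\delta$ and size $b$, and let $r-1\le\alpha\le r-\eta$. Then for $0\le j\le J$,*
$$\|S_jg\|_{j,r-1}\le CM^{r+1}b\,(h_j/\delta)^\alpha .$$

*Proof.* Whenever $h_i\ge\delta$ and $m\le r+1$, the definitions give $\|g\|_{i,m}\le Cb(h_i/\delta)^m$.

**Case 1: $h_j\ge\delta$.** We use the telescoping identity
$$\mathrm{Id}-S_j=\sum_{i=0}^jE_j\cdots E_{i+1}\widetilde T_i .$$
By (11), (12) and $\Lambda/M\le1/2$,
$$\|g-S_jg\|_{j,r+1}\le C\Lambda b\sum_{i=0}^j(\Lambda M^{-r})^{j-i}(h_i/\delta)^{r-1}\le C\Lambda b\,(h_j/\delta)^{r-1}. \tag{13}$$
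Adding $\|g\|_{j,r-1}$ and using $\alpha\ge r-1$ proves the claim.

**Case 2: $h_j<\delta$.** Let $i$ be the last level with $h_i\ge\delta$. Then $h_i/\delta<M$, so (13) gives $\|S_ig\|_{i,r+1}\le CM^{r+1}b$. Apply (12) a further $j-i$ times. Since $\Lambda\le M^\eta$,
$$\|S_jg\|_{j,r+1}\le CM^{r+1}b\,(h_j/h_i)^{r-\eta}\le CM^{r+1}b\,(h_j/\delta)^\alpha. \qquad∎$$

### A.4 Putting the pieces together

*Proof of Theorem 1.*

**Near-orthonormality.** The $a_\gamma$ form an orthonormal basis of $L^2(\mu)$. Applying (7) at each level and then the Cauchy–Schwarz inequality gives
$$\Big\|\sum_\gamma d_\gamma(\psi_\gamma-a_\gamma)\Big\|_\mu\le C\sqrt{(J+1)/D}\,\|d\|_2\le\|d\|_2/L$$
for large $C_0$. This proves (b) and the basis property.

In (4) we have $P_jR_j=0$, because $P_jT_j=P_j$. Hence $P_jR_{j-1}$ lies in the range of $P_j-P_{j-1}$, and $T_jR_{j-1}=\sum d_\gamma(f)\psi_\gamma$, where the sum is over level $j$. Since $R_J=0$ on the design, (4) computes the coefficients of $f$.

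**Localization.** Partners belong to the same family. So $\psi_\gamma$ is supported in the union of its family and the two end collars, an interval of length at most $2Mh_j$.

For $g=a_\gamma$ we have $\sup_I|F_Ig|\le Cv_\gamma$ and $|\ell_I(g)|\le Cv_\gamma h_j^{1-r}$. Thus $\sup_I|u_I|\le Cv_\gamma$, and (8) gives
$$|\psi_\gamma^{(k)}|\le C_kv_\gamma(A/h_j)^k\qquad(k\ge0). \tag{14}$$
Classify the wavelets by level, by the parity of the position of their family, and by their index within the block. This gives at most $6rM(J+1)$ classes with disjoint supports.

If $j\ge1$ and $u$ has degree less than $r$, then $\langle\psi_\gamma,u\rangle=\langle P_j\psi_\gamma,u\rangle=\langle a_\gamma,u\rangle=0$. This proves (a).

**From coefficients to functions.** Let $g_j$ be the level $j$ part of $\sum d_\gamma\psi_\gamma$, and let $N_j$ be the $\ell_p$ norm of $(v_\gamma d_\gamma)$ over that level. By (14) and the support bounds,
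$$\|g_j^{(k)}\|_{L^p}\le CM^2h_j^{1/p}(A/h_j)^kN_j .$$
Fact (F2) then gives $\|g_j\|_B\le CM^2A^sh_j^{-\alpha}N_j$. Summing over levels proves the first bound in (c). This argument is valid for every $0<\alpha\le r$.

**From functions to coefficients.** Let $g$ be a layer of scale $\delta$ and size $b$. Let $a$ be the component of $P_jS_{j-1}g$ in the block of a parent cell $Q$, where $j\ge1$. The $a_\gamma$ diagonalize $V^2$, so Lemma 1 gives, for each $\gamma$ in this block,
$$v_\gamma|d_\gamma(g)|\le V(a)\le CM^{1/2}|S_{j-1}g|_{Q,r-1}.$$
By Lemma 4, the $\ell_p$ norm of $(v_\gamma d_\gamma(g))$ over level $j$ is at most
$$CM^2\|S_{j-1}g\|_{j-1,r-1}\le CM^{2r+3}b\,(h_j/\delta)^\alpha .$$
At level 0 it is at most $C\|g\|_{0,r-1}\le Cb\delta^{-\alpha}$. Hence
$$\|d(g)\|_{\alpha,p}\le CLM^{2r+3}\,b\delta^{-\alpha}. \tag{15}$$

Now decompose $f\in B$ as in (F1). At most $CL$ layers have $2^{-l}\ge\Delta$. Since sites are $\Delta$-separated, the sum of the remaining layers has $\ell_p$ norm over the sites at most
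$$C\sum_{2^{-l}<\Delta}2^{-l\alpha}\|f\|_B\le C\Delta^\alpha\|f\|_B .$$
Interpolate these values by disjoint bumps of width $\Delta$. The result is one layer of scale $\Delta$ and size $C\Delta^\alpha\|f\|_B$.

On the design, $f$ is therefore a sum of at most $CL$ layers, each with $b\delta^{-\alpha}\le C\|f\|_B$. The second bound in (c) follows from (15).

**Computation.** Only cells containing a site and their adjacent cuts are needed, which is $O(n)$ per level. After sorting, each cut is found from $O(JDL)$ bin counts, each obtained by binary search. Steps 2–4 involve sums over observations and linear systems of size $r$. Step 5 diagonalizes at most $n(J+1)$ matrices of size at most $3rM$. The transform and its inverse apply each $T_j$ once. This proves (d). ∎

## B Proofs for the estimator

The proof of Theorem 2 follows the optimal recovery argument of Donoho (1995) and Donoho et al. (1995). We combine it with a hypercube lower bound for the given design.

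**Lemma 5 (Lower bound).** *Let $(\psi_\gamma)_{\gamma\in S}$ have disjoint supports. Suppose that $|c_\gamma|\le\sigma/4$ and that $\|\sum_S\xi_\gamma c_\gamma\psi_\gamma\|_B\le\rho$ for all signs $\xi_\gamma$. Then*
$$\mathcal R(B,\rho,\mathcal L)\ge\tfrac12\mathcal L\Big(\sum_Sc_\gamma\psi_\gamma\Big).$$

*Proof.* Draw independent uniform signs. The observations in the support of $\psi_\gamma$ depend only on $\xi_\gamma$. Their two possible laws have total variation distance at most $\|c_\gamma\psi_\gamma\|_\mu/\sigma\le1/2$. These laws can therefore be written as $\frac12Q_\gamma+\frac12Q_\gamma^\pm$, where $Q_\gamma$ does not depend on the sign.

Select the mixture components by independent fair coins. Let $S'$ be the set of $\gamma$ for which $Q_\gamma$ is selected, and put $\Phi(S')=\mathcal L(\sum_{S'}c_\gamma\psi_\gamma)$. Given the data, $S'$ and the signs outside $S'$, the signs in $S'$ are uniform. Since the supports are disjoint, reversing all these signs changes the regression function by a function of loss $2\Phi(S')$. Any estimator therefore has error at least $\Phi(S')$ with conditional probability at least $1/2$.

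The sets $S'$ and $S\setminus S'$ have the same law, and $\Phi(S')+\Phi(S\setminus S')\ge\Phi(S)$. So $\Phi(S')\ge\Phi(S)/2$ with probability at least $1/2$. The error is thus at least $\Phi(S)/2$ with probability at least $1/4>1/5$. ∎

*Proof of Theorem 2.* Let $\Gamma_0\ge1$ be the constant of Theorem 1. Put $d=d(f^0)$ and $f^*=\sum d_\gamma\psi_\gamma$.

**Stochastic part.** The averaged noise $\bar y-f^0$ is white noise of variance $\sigma^2$ in $L^2(\mu)$. By Theorem 1(b), each $\tilde d_\gamma-d_\gamma$ is Gaussian with variance at most $4\sigma^2$. A union bound gives $\max_\gamma|\tilde d_\gamma-d_\gamma|\le\lambda$ with probability at least $1-2e^{-t^2/2}$. On this event,
$$|\hat d_\gamma|\le|d_\gamma|,\qquad|\hat d_\gamma-d_\gamma|\le\min(|d_\gamma|,2\lambda). \tag{16}$$

**Deterministic part.** Theorem 1(c) and (16) give $\|\hat f\|_B\le\Gamma_0^2\|f^0\|_B$.

Next put $K=\Gamma_0^2+8\lambda/\sigma$ and $c=(\hat d-d)/K$. By (16) and Theorem 1(c), the realized vector $c$ satisfies the hypotheses of Lemma 5 on each class of Theorem 1(a). Summing over the classes gives
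$$\mathcal L(\hat f-f^*)\le2\Gamma_0K\,\mathcal R .$$

**Approximation error part.** The function $g=(f^0-f^*)/(2\Gamma_0^2)$ vanishes on the design and satisfies $\|g\|_B\le\rho$. The data have the same law under $g$ and $-g$, so $\mathcal R\ge\mathcal L(g)$. Hence $\mathcal L(f^*-f^0)\le2\Gamma_0^2\mathcal R$.

Adding the two bounds completes the proof. ∎

## C Proofs of the impossibility results

In this section, the $B$ norm of an element of $L^2(\mu)$ means its trace norm. Let $D_kf$ denote a divided difference at $k+1$ points with spacing $\delta\le1/2$. Fact (F1) gives
$$|D_kf|\le C\|f\|_B\sum_{l\ge0}2^{-l\alpha}\min(2^l,1/\delta)^k\le C\|f\|_B\begin{cases}\log(1/\delta),&k\le\alpha,\\ \delta^{\alpha-k},&k>\alpha.\end{cases} \tag{17}$$
If all sign changes in a basis have norm at most $U$, then so do its coordinate projections. These projections have rank one and sum to the identity.

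### C.1 Proof of Theorem 3(a)

**Upper bounds.** Suppose no integer lies strictly between $\alpha'$ and $\alpha$. Then both lie in $[r-1,r]$ for some $r$. If $\alpha<r$, Theorem 1 gives $U_n\le(\log n)^C$.

If $\alpha=r$, take any small $\eta$. We have $\|d\|_{r,p}\le h_J^{-\eta}\|d\|_{r-\eta,p}$ and $h_J^{-1}\le2Mn$. The first bound in Theorem 1(c) was proved for $\alpha=r$ as well. Hence $U_n\le\Gamma n^\eta$, and so $U_n=n^{o(1)}$.

**Lower bound.** Let $m$ be the least integer above $\alpha'$, and suppose $m<\alpha$. Fix $\beta$ with $m<\beta<\min(\alpha,m+1)$, so that $B$ embeds in the Hölder space $C^\beta$.

For small $h$, take $\delta=h^a$ and $W=\lceil h^{-b}\rceil$. Choose the constants $a$ and then $b$ so large that
$$\delta^{m-\alpha'}\log(1/\delta)\le h^{m+3},\qquad\delta^{-m}W^{-1/2}\le h^{m+3}.$$
The design has $W$ observations at each of $0,\delta,\dots,m\delta$, and one observation at $h$. Its size is a power of $1/h$, up to constants, and is at least $1/\Delta$.

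Let $u$ be the indicator of the site $h$, and let $g=x^m-h^mu$. Then $\|u\|_\mu=1$ and $\|x^m\|_B\le C$. Fact (F2) gives $\|g\|_{B'}\le C\delta^{m-\alpha'}$.

Take a basis with constant $U$. One of its $m+2$ coordinate projections $P$ satisfies $|(Pu)(h)|\ge1/(m+2)$. Put $f=P(x^m)=Pg+h^mPu$, and take $D_k$ at the nodes $0,\delta,\dots,k\delta$.

- The bound $\|Pu\|_\mu\le U$ gives $|D_kPu|\le CUh^{m+3}$ for $k\le m$.
- The bound on $\|Pg\|_{B'}$ and (17) give $|(Pg)(h)|+|D_kPg|\le CUh^{m+3}$ for $k<m$.
- Since $P$ has rank one, $(D_mf)\,(Pu)(h)=(D_mPu)\,f(h)$. Also $|f(h)|\le CU$. Hence $|D_mf|\le CU^2h^{m+3}$.

By Newton's formula, the polynomial interpolating $f$ at $0,\dots,m\delta$ is $O(U^2h^{m+3})$ at $h$. Since $\|f\|_B\le CU$, it differs from $f(h)$ by $O(Uh^\beta)$. On the other hand,
$$f(h)=h^m(Pu)(h)+O(Uh^{m+3}).$$
Together these give $1\le C(Uh^{\beta-m}+U^2h^3)$. Thus $U\ge ch^{m-\beta}$, which is a positive power of the design size. ∎

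*Remark.* Remove the site $h$ from this design, let $\sigma=1$, and use the pointwise loss at $h$. Let $\varphi$ be a smooth cutoff equal to 1 on $[-1,1]$. The functions $f_1=x^m\varphi(x)$ and $f_2=x^m\varphi(x/(m\delta))$ agree on the design and differ by $h^m$ at $h$. So every estimator errs by at least $h^m/2$, with probability at least $1/2$, under one of them.

However, polynomial extrapolation gives $\mathcal R(B,\|f_1\|_B,\mathcal L)=O(h^\beta)$, and the zero estimator gives $\mathcal R(B',\|f_2\|_{B'},\mathcal L)=O(h^{m+3})$. No estimator can therefore satisfy the risk bound of Theorem 2 for both spaces.

### C.2 Proof of Theorem 3(b)

Place $W^k$ observations at $k/N$ for $k=1,\dots,N$, where $W=N^b$ and $b$ is a large fixed integer. We can take $N\asymp\log n/\log\log n$ and use at most $n$ observations. Let $u_k$ be the indicator of the site $k/N$. Consider a basis with constant $U$. We may assume $U\le N^\alpha$, since otherwise there is nothing to prove.

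**The basis is nearly triangular.** For a coordinate projection $P$, write $P_{kl}=(Pu_l)(k/N)$. The $B'$ norm and the $\mu$-norm give, respectively,
$$|P_{kl}|\le CUN^{\alpha'},\qquad|P_{kl}|\le UW^{(l-k)/2}.$$
Since $P$ has rank one, for $k>l$ and large $b$ we obtain
$$|P_{kl}|\le N^{-4},\qquad|P_{kk}P_{ll}|=|P_{kl}P_{lk}|\le N^{-4}.$$
The trace of $P$ is 1, so some $k=k(P)$ has $|P_{kk}|\ge1/N$. All other diagonal entries are then at most $N^{-3}$ in absolute value, and $P_{kk}=1+O(N^{-2})$.

The $N$ projections sum to the identity, so $P\mapsto k(P)$ is a bijection. Rescale the basis vectors as $e_k=Pu_k$, where $k=k(P)$. Then $e_k$ equals $1+O(N^{-2})$ at $k/N$, and it is $O(N^{-4})$ at all later sites.

**Comparing the two norms.** Fix an integer $m>s$, and let $\nabla^m$ be the $m$th forward difference on the sites, defined for $k\le N-m$. For a layer of scale $\delta$ and size 1, the $\ell_p$ norm of these differences is at most $C\min\{1,(N\delta)^{1/p-m}\}$. By (F1),
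$$\|\nabla^mf\|_p\le CN^{-\alpha}\|f\|_B .$$

Let $f=\sum_{k\le N-m}d_ke_k$. Let $\Sigma_\xi$ be the sign change operator for independent uniform signs $\xi_k$. Then
$$f=\mathbb E\,\Sigma_\xi\Big(\sum_k\xi_kd_ku_k\Big),\qquad d_k(\nabla^me_k)_k=\mathbb E\,\xi_k(\nabla^m\Sigma_\xi f)_k .$$
Near-triangularity gives $|(\nabla^me_k)_k|\ge1/2$. Using (F2) in the first identity and the difference bound in the second,
$$\|f\|_{B'}\le CUN^{\alpha'}\|d\|_p\le CU^2N^{\alpha'-\alpha}\|f\|_B .$$
These $f$ form a subspace of codimension $m$, which contains a nonzero polynomial of degree at most $m$. For that polynomial, $\|f\|_B\le C\max_k|f(k/N)|\le C\|f\|_{B'}$. Hence $U^2\ge cN^{\alpha-\alpha'}$. ∎

### C.3 Proof of Theorem 4

Here $p=1$ and $\alpha=r-1/2$. Let $\delta=N^{-3/2}$ with $N$ large. The design consists of the $N$ clusters
$$\{i/N+k\delta:0\le k\le r\},\qquad i=0,\dots,N-1,$$
so that $n=(r+1)N$.

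Let $g_i$ equal $(x-i/N)^r$ on cluster $i$ and zero on the other clusters. By (F2), $\|g_i\|_B\le C\delta^{1/2}$. Taking $D_r$ on cluster $i$,
$$1=D_rg_i=\sum_\gamma d_\gamma(g_i)D_r\psi_\gamma . \tag{18}$$
A wavelet whose support meets two clusters has $h_\gamma\ge1/(2\Gamma N)$. By the derivative bound, such wavelets contribute to (18) at most
$$\Gamma(2\Gamma N)^{1/2}\|d(g_i)\|_{\alpha,1}\le C\Gamma^3N^{-1/4}.$$
If the right side exceeds $1/2$, the theorem follows.

Otherwise, let $\mathcal S_i$ index the wavelets whose supports meet cluster $i$ and no other. They contribute at least $1/2$ to (18). By (17) and the first bound in (c),
$$|D_r\psi_\gamma|\le C\delta^{-1/2}\Gamma h_\gamma^{-\alpha}v_\gamma .$$
Therefore
$$\sum_{\gamma\in\mathcal S_i}h_\gamma^{-\alpha}v_\gamma|d_\gamma(g_i)|\ge c\delta^{1/2}/\Gamma .$$

For $\gamma\in\mathcal S_i$, exact orthonormality gives $d_\gamma(g_i)=\langle(x-i/N)^r,\psi_\gamma\rangle$. Hence $|d_\gamma(g_i)|\le C\sum_{k\le r}|d_\gamma(x^k)|$. The sets $\mathcal S_i$ are disjoint, so summing over $i$ yields
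$$cN\delta^{1/2}/\Gamma\le\sum_{k\le r}\|d(x^k)\|_{\alpha,1}\le C\Gamma .$$
Thus $\Gamma^2\ge cN^{1/4}$, which again gives $\Gamma\ge cn^{1/12}$. ∎
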